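# A Short Proof of the BDeu Pruning Bounds for Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learning of Bayesian network structures depends on discarding parent sets before they are scored. For the BDeu score, Correia, Cussens and de Campos gave two upper bounds, ub$_g$ and ub$_h$, that hold for a parent set and all its supersets. Their two derivations use ten lemmas and two corollaries in total. We prove both bounds, with no additional hypotheses, from two short lemmas. The argument treats the score of an arbitrary superset as the log probability of an event, and reduces it to a single group of records that no parent set can split. It also gives a combined bound that is never worse, and sometimes strictly better, than the minimum of the two.

## 1 Introduction

A Bayesian network represents a joint distribution by a directed acyclic graph and one conditional distribution per node. Score-based structure learning seeks a graph of maximum score for the given data. The *Bayesian Dirichlet equivalent uniform* (BDeu) score [1, 6] is a sum of local scores, each depending only on a variable and its parents. A variable has exponentially many possible parent sets, so exact methods benefit from bounds that rule out all supersets of a given set at once.

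Such bounds were developed by de Campos and Ji [5], Cussens [3], and Cussens and Bartlett [4], leading to the bound called ub$_f$ below. Suzuki [9] also tightened the bound of [5], and Liao et al. [8] adapted ub$_f$ to near-optimal networks. Correia, Cussens and de Campos [2] used the counts of the full parent set to obtain ub$_g$, which improves on ub$_f$, and a likelihood-based bound ub$_h$. The validity of these two bounds (their Theorems 2 and 3) is the main result of [2], and we know of no other published proof of it.

The proofs in [2] first bound the score of a set $S$, and then compare the bounds for $S$ with those for a superset $T$. We work with the score of $T$ from the start. This removes the comparisons between bounds, and it lets one formula for the probability of a new value replace the inequalities for Gamma functions.

Several ingredients are borrowed. The sampling model and its sequential (Pólya urn) form are classical; see [6]. Singling out one full instantiation and bounding the others by their maximum likelihoods is the idea of [2, Lemma 10]. Using concavity for the derivative test is the idea of [2, Lemmas 8 and 9], and is related to the unimodality theorem of Levin and Reeds [7]. We assume none of the results of [2] or [7]. The only standard facts we use are the moments of a Dirichlet distribution and the multinomial maximum likelihood estimate.

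Section 2 fixes notation and Section 3 states the bounds. Sections 4 and 5 prove one lemma each. Section 6 deduces the theorem, and Section 7 concludes.

## 2 Definitions and Notation

The data are complete records on a finite set $V$ of discrete variables. Fix a child variable $i$ with states $1,\dots,r$ and an equivalent sample size $\alpha_{\rm ess}>0$. Parent sets are subsets of $V^{\setminus i}=V\setminus\{i\}$.

- Records are identified by their indices, so repeated records count separately. The value of the child in record $t$ is $x_t$.
- A parent set $S$ has $q(S)$ possible instantiations, and $\alpha_S=\alpha_{\rm ess}/q(S)$. If $S\subseteq T$, then $\alpha_T\le\alpha_S$.
- An *$S$-cell* is the set of all records sharing one observed instantiation of $S$. A *full cell* is a $V^{\setminus i}$-cell. If $S\subseteq T$, then every $S$-cell is a disjoint union of $T$-cells, and every $T$-cell is a disjoint union of full cells. The letters $C$ and $C'$ always denote full cells.
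- For a set $B$ of records, $n_k(B)$ is the number of them with child value $k$, and $s(B)$ is the number of distinct child values in $B$.

For $a>0$, write $\Gamma_a(n)=\Gamma(n+a)/\Gamma(a)=\prod_{\ell=0}^{n-1}(\ell+a)$ and

$$
h_B(a)=\sum_{k=1}^r\log\Gamma_{a/r}\big(n_k(B)\big)-\log\Gamma_a(|B|).
$$

In particular, $h_\emptyset=0$. The local BDeu score is

$$
\mathrm{LBDeu}(S)=\sum_{S\text{-cells }A}h_A(\alpha_S).
$$

Its summands are the terms $\mathrm{LLBDeu}(S,j)$ of [2].

## 3 Pruning with Full Instantiations

The search for an optimal network can be confined to the parent sets in

$$
\mathcal L_i=\{S:\ \mathrm{LBDeu}(S')<\mathrm{LBDeu}(S)\text{ for all }S'\subsetneq S\}.
$$

To exclude $S$ and its supersets from $\mathcal L_i$, we need an upper bound on $\mathrm{LBDeu}(T)$ that holds for all $T\supseteq S$.

The bounds of [2] are built from four quantities. For a nonempty set $B$ of records with positive counts $n_{(1)}\ge\dots\ge n_{(s)}$, where $s=s(B)$, let

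$$
f(B)=-s\log r,\qquad
g(B,a)=-\sum_{l=1}^{s-1}\log\Big(1+\frac{n_{(l)}}{a}\Big),
$$

$$
\mathrm{ML}(B)=\sum_{l=1}^s n_{(l)}\log\frac{n_{(l)}}{|B|}=\log\max_p\prod_{t\in B}p_{x_t},
$$

$$
\overline h_B(a)=
\begin{cases}
h_B(a)&\text{if }a\le1\text{ and }h_B'(a)\ge0,\\
0&\text{otherwise.}
\end{cases}
$$

The maximum is over probability vectors $p$ on $\{1,\dots,r\}$. We abbreviate

$$
m(B,a)=\min\big\{\mathrm{ML}(B),\ f(B)+g(B,a),\ \overline h_B(a)\big\}.
$$

**Definition 1** (bounds of [2]). For an $S$-cell $A$, let

$$
G_S(A)=f(A)+\min_{C\subseteq A}g(C,\alpha_S),
$$

$$
H_S(A)=\min_{C\subseteq A}\Big[m(C,\alpha_S)+\sum_{C'\subseteq A\setminus C}\mathrm{ML}(C')\Big].
$$

The bounds $\mathrm{ub}_f(S)$, $\mathrm{ub}_g(S)$ and $\mathrm{ub}_h(S)$ are the sums over all $S$-cells $A$ of $f(A)$, $G_S(A)$ and $H_S(A)$, respectively.

If $A$ is the cell of the instantiation $j_S$, then in the notation of [2] we have $G_S(A)=f(S,j_S)+\underline g(S,j_S)$ and $H_S(A)=\underline h(S,j_S)$.

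## 4 Exploiting the Sampling Model

In this section and the next, fix a parent set $T$ and put $\beta=\alpha_T$. Generate new child values as follows. Each $T$-cell independently draws a probability vector from $\mathrm{Dirichlet}(\beta/r,\dots,\beta/r)$. Given these vectors, each record independently draws a value from the vector of its $T$-cell. A set $R$ of records *matches* if every $t\in R$ draws its observed value $x_t$. Let $P(R)$ be the probability of this event.

The Dirichlet moment formula $\mathbb E\prod_kp_k^{n_k}=\prod_k\Gamma_{\beta/r}(n_k)\big/\Gamma_\beta(\sum_kn_k)$ gives

$$
\log P(R)=\sum_{T\text{-cells }B}h_{R\cap B}(\beta).
\tag{1}
$$

A full cell $C$ lies inside one $T$-cell, so $\log P(C)=h_C(\beta)$.

Adding a record $t$ to $R$ cannot increase $P(R)$. Suppose that $x_t$ is *new*, meaning that it does not occur in $R$. Then (1) gives

$$
\frac{P(R\cup\{t\})}{P(R)}=\frac{\beta/r}{v+\beta}=\frac1{r\,(1+v/\beta)}\le\frac1r,
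\tag{2}
$$

where $v$ is the number of records of $R$ in the $T$-cell of $t$.

**Lemma 1.** *If $A$ is a union of full cells and $C$ is one of them, then*

$$
\log P(A)\le h_C(\beta)+\min\Big\{f(A)-f(C),\ \sum_{C'\subseteq A\setminus C}\mathrm{ML}(C')\Big\}.
$$

*Proof.* Start from $C$ and add the other records of $A$ one at a time. Exactly $s(A)-s(C)$ of them bring a new value. By (2), $P(A)\le P(C)\,r^{-(s(A)-s(C))}$, which is the first bound.

For the second, condition on the drawn vectors. The full cells then match independently. All records of a full cell $C'$ use the same vector, so $C'$ matches with conditional probability at most $e^{\mathrm{ML}(C')}$. Apply this to every $C'\subseteq A\setminus C$ and average over the vectors to get

$$
P(A)\le P(C)\prod_{C'\subseteq A\setminus C}e^{\mathrm{ML}(C')}.\qquad\square
$$

## 5 Exploiting a Single Full Cell

The bound in Lemma 1 depends on $T$ only through $h_C(\beta)$. The next lemma removes that dependence.

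**Lemma 2.** *For every full cell $C$ and every $\alpha\ge\beta$, we have $h_C(\beta)\le m(C,\alpha)$.*

*Proof.* We take the three terms of $m(C,\alpha)$ in turn.

*The term $\mathrm{ML}$.* Given the vectors, $C$ matches with probability at most $e^{\mathrm{ML}(C)}$. Averaging gives $h_C(\beta)\le\mathrm{ML}(C)$.

*The term $f+g$.* Build $C$ from the empty set, adding all records with the most frequent value, then all with the next most frequent value, and so on. By (2), the very first record contributes a factor $1/r$ to $P(C)$. For $1\le l<s(C)$, the first record with the $(l+1)$-th value has $v\ge n_{(l)}$, so its factor is at most $1/\big(r(1+n_{(l)}/\alpha)\big)$. All other factors are at most $1$. Hence $h_C(\beta)\le f(C)+g(C,\alpha)$.

*The term $\overline h$.* Since $h_C(\beta)=\log P(C)\le0$, we may assume that $\alpha\le1$ and $h_C'(\alpha)\ge0$. It suffices to show that $h_C'\ge0$ on $(0,\alpha]$. We have

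$$
h_C'(a)=\sum_{k=1}^r\sum_{\ell=0}^{n_k(C)-1}\frac1{a+r\ell}-\sum_{\ell=0}^{|C|-1}\frac1{a+\ell}.
$$

If $s(C)=1$, comparing the sums term by term shows that $h_C'$ is identically zero or everywhere negative. The latter is excluded by $h_C'(\alpha)\ge0$. If $s(C)\ge2$, the double sum contains $1/a$ at least twice, and its other terms are decreasing in $a$. So for $0<a\le1$,

$$
h_C''(a)\le-\frac2{a^2}+\sum_{\ell\ge0}\frac1{(a+\ell)^2}
\le-\frac1{a^2}+\int_0^\infty\frac{dy}{(a+y)^2}
=\frac{a-1}{a^2}\le0.
$$

Thus $h_C'(a)\ge h_C'(\alpha)\ge0$ on $(0,\alpha]$. $\square$

## 6 Combining the Bounds

The two lemmas lead to a single bound. For an $S$-cell $A$, let

$$
U_S(A)=\min_{C\subseteq A}\Big[m(C,\alpha_S)+\min\Big\{f(A)-f(C),\ \sum_{C'\subseteq A\setminus C}\mathrm{ML}(C')\Big\}\Big],
$$

and let $\mathrm{ub}_*(S)$ be the sum of $U_S(A)$ over all $S$-cells.

**Theorem 1** (ub$_g$ and ub$_h$). *Let $S\subseteq T\subseteq V^{\setminus i}$. For every $S$-cell $A$,*

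$$
\sum_{T\text{-cells }B\subseteq A}h_B(\alpha_T)\ \le\ U_S(A)\ \le\ \min\{G_S(A),H_S(A)\}.
\tag{3}
$$

*Consequently,*

$$
\mathrm{LBDeu}(T)\le\mathrm{ub}_*(S)\le\min\{\mathrm{ub}_g(S),\mathrm{ub}_h(S)\}\le\mathrm{ub}_f(S).
\tag{4}
$$

*If some $S'\subsetneq S$ has a score at least as large as one of these four bounds, then neither $S$ nor any of its supersets is in $\mathcal L_i$.*

*Proof.* By (1), the left side of (3) is $\log P(A)$. Lemmas 1 and 2, with $\alpha=\alpha_S\ge\alpha_T=\beta$, bound it by $U_S(A)$.

Taking the second option in the inner minimum gives $U_S(A)\le H_S(A)$. Taking the first, and using $m(C,\alpha_S)\le f(C)+g(C,\alpha_S)$, gives $U_S(A)\le G_S(A)$.

Summing (3) over $A$ and noting that $g\le0$ yields (4). Finally, for $S'$ as in the statement and any $T\supseteq S$, we have $S'\subsetneq T$ and $\mathrm{LBDeu}(S')\ge\mathrm{LBDeu}(T)$. Hence $T\notin\mathcal L_i$. $\square$

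This contains Theorems 1, 2 and 3 of [2] in full. Their inequalities for individual instantiations follow from (3) with $T=S$, and their pruning rules are the last assertion. The proof also covers full cells with only one child value, which are allowed in Theorem 3 of [2] but excluded from its Lemmas 8 and 9.

The bound $\mathrm{ub}_*$ can be strictly tighter than both $\mathrm{ub}_g$ and $\mathrm{ub}_h$. As an example, take $r=3$, $\alpha_{\rm ess}=1$ and $S=\emptyset$. Suppose that the only candidate parent is binary and splits four records into the following two full cells.

| Cell | Counts | $e^{\mathrm{ML}}$ | $e^{f+g}$ | $h'(1)$ | $e^{\overline h(1)}$ | $e^{m}$ |
|---|---|---|---|---|---|---|
| $C_1$ | $(2,1,0)$ | $4/27$ | $1/27$ | $5/12$ | $2/81$ | $2/81$ |
| $C_2$ | $(0,0,1)$ | $1$ | $1/3$ | $0$ | $1/3$ | $1/3$ |

Then $\mathrm{ub}_h(\emptyset)=\log(6/243)$ and $\mathrm{ub}_g(\emptyset)=\log(3/243)$, whereas $\mathrm{ub}_*(\emptyset)=\log(2/243)$.

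## 7 Conclusions

The two bounds of [2] are instances of one estimate. In each cell of $S$, choose a full cell and bound the probability that it matches. Charging the remaining records for their new child values gives ub$_g$, and charging them their maximum likelihoods gives ub$_h$. No parent set splits a full cell, so the estimate applies directly to every superset of $S$.

The proof needs no super-multiplicativity inequalities for the Gamma function, and no monotonicity of $f$, $g$, the likelihood or the bounds under the addition of parents. The bound $\mathrm{ub}_*$ uses only quantities already required for ub$_g$ and ub$_h$. We have not measured how much additional pruning it gives in practice.

## References

[1] W. Buntine. Theory refinement on Bayesian networks. In *Proceedings of UAI*, pages 52–60, 1991.

[2] A. H. C. Correia, J. Cussens and C. de Campos. On pruning for score-based Bayesian network structure learning. In *Proceedings of AISTATS*, PMLR 108:2709–2718, 2020. Statement numbers refer to arXiv:1905.09943.

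[3] J. Cussens. An upper bound for BDeu local scores. In *ECAI Workshop on Algorithmic Issues for Inference in Graphical Models*, 2012.

[4] J. Cussens and M. Bartlett. *GOBNILP 1.2 User/Developer Manual*. University of York, 2012.

[5] C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12:663–689, 2011.

[6] D. Heckerman, D. Geiger and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

[7] B. Levin and J. Reeds. Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Annals of Statistics*, 5(1):79–87, 1977.

[8] Z. A. Liao, C. Sharma, J. Cussens and P. van Beek. Finding all Bayesian network structures within a factor of optimal. In *Proceedings of AAAI*, 2019. arXiv:1811.05039.

[9] J. Suzuki. An efficient Bayesian network structure learning strategy. *New Generation Computing*, 35, 2017.
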